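\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}

\title{On Retesting Features in Graph-Based Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work computes formal explanations in polynomial time for decision graphs, i.e.\ branching programs over multi-valued features in which every path is consistent. Unlike decision diagrams, these graphs may test a feature any number of times along a path. This paper asks what it costs to allow only $k$ tests per feature, and answers the question for classifiers given as decision trees with $n$ leaves. For every fixed $k$, the worst-case size of an equivalent decision graph is $2^{\widetilde\Theta(n^{1/k})}$. For $\ln^2 n\le k\le n$ it is $n^{\Theta(\log n/\log k)}$. Polynomial size can be guaranteed exactly when $k\ge n^{\Omega(1)}$, even for trees that only compare features with thresholds. Furthermore, the paper separates ordered from categorical features. For polynomial-size trees on $m$ features and fixed $k$, the worst case is $2^{\widetilde\Theta(m^{1/k})}$ for the former and $2^{\widetilde\Theta(m)}$ for the latter. All the upper bounds are attained by trees, whereas the lower bounds hold for arbitrary decision graphs.
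\end{abstract}

\section{Introduction}

Formal approaches to explaining classifiers depend on representations in which reasoning is tractable. For boolean features, a standard way of obtaining tractability is the \emph{read-once} property: no path tests a feature twice~\cite{dm,barcelo}. For decision trees (DTs) on boolean features this property is free, because a second test cannot reveal anything.

Most features met in practice are not boolean, and a learned tree will often compare the same feature with several thresholds. Accordingly, Huang, Izza, Ignatiev and Marques-Silva~\cite{hiims} base their explanation algorithms on \emph{decision graphs} (DGs). A DG must have no inconsistent path, but it may retest features at will. The closely related \emph{weak test-once} graphs of Darwiche and Ji~\cite{dj} also allow retesting, and are now a compilation target for random forests~\cite{jd}.

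It is not obvious that retesting adds much. A node may have many outgoing edges, so one test can reveal the exact value of a feature. Moreover, a graph can merge paths, whereas a tree cannot. One might thus expect every DT to have a small equivalent DG that tests each feature once, or a few times, or at worst logarithmically often.

This paper shows that none of these expectations holds, and determines the trade-off between size and the number $k$ of tests per feature. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Given tree & Tests per feature & Lower bound & Upper bound\\
\midrule
$n$ leaves & fixed $k$ & $2^{\Omega(n^{1/k})}$ & $2^{O(n^{1/k}\log n)}$\\
$n$ leaves, ordered or categorical & $\ln^2n\le k\le n$ & $n^{\Omega(\log n/\log k)}$ & $n^{O(\log n/\log k)}$\\
size $m^{O(1)}$, $m$ ordered features & fixed $k$ & $2^{\Omega(m^{1/k})}$ & $2^{O(m^{1/k}\log^2m)}$\\
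size $m^{O(1)}$, $m$ categorical features & fixed $k$ & $2^{\Omega(m)}$ & $2^{O(m\log m)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case size of an equivalent DG (Proposition~\ref{p:sum}).}\label{tab}
\end{table}

First, the paper gives three conversions that reduce the number of tests in a tree. One of them exploits the order on the domains through a reweighting of the leaves. Second, the paper proves matching lower bounds, using trees whose domains have polynomial size. In particular, a tree with $n$ leaves can require $2^{\Omega(n)}$ nodes in every read-once multi-valued decision diagram, whatever the order of features on each path. For every $k$, trees with $k+1$ tests per feature can be exponentially smaller than all graphs with $k$. Finally, the paper relates this cost to consistency. Our hard trees on ordered features have small branching programs with two tests per feature, provided that inconsistent paths are tolerated.

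The lower bounds for unrestricted DGs use $m+1$ classes. Two classes suffice against weak test-once graphs, which include all read-once graphs. For ordered features, two classes also suffice against graphs whose literals are intervals.

Section~\ref{s:pre} fixes the notation. Section~\ref{s:probe} gives a condition under which two paths cannot be merged. Section~\ref{s:up} describes the conversions, and Section~\ref{s:low} proves the lower bounds. Section~\ref{s:rel} discusses earlier work, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

\paragraph{Classifiers.}
The features are $[m]=\{1,\dots,m\}$, and feature $i$ has a finite domain $\mathbb D_i$. A classifier $\kappa$ assigns a class to each point $\x\in\prod_i\mathbb D_i$. A \emph{box} is a product $A=\prod_iA_i$ of nonempty sets $A_i\subseteq\mathbb D_i$. The notation $\widetilde\Theta$ hides polylogarithmic factors.

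\paragraph{Decision graphs.}
We follow~\cite{hiims}, and also permit parallel edges.

\begin{definition}[Decision graph]
A DG is a directed acyclic graph with a single root. Each terminal carries a class. Each non-terminal $r$ tests a feature $i$, and its outgoing edges carry literals $x_i\in E$ with $E\subseteq\mathbb D_i$. Two conditions must hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item The sets on the edges leaving $r$ partition the values of feature $i$ that are consistent with some path from the root to $r$.
\item The literals on each path from the root to a terminal are jointly satisfiable.
\end{enumerate}
\end{definition}

Paths start at the root unless stated otherwise. Every point satisfies exactly one path to a terminal, and that terminal gives its class. The points satisfying a path form a box, the \emph{box of the path}.

A DG is \emph{read-$k$} if no path contains more than $k$ nodes testing the same feature. A node counts as one test, whatever its out-degree. A DG is \emph{weak test-once}~\cite{dj} if, for every node testing a feature $i$, the boxes of all paths to that node have the same side $A_i$. Trees and read-once DGs have this property. An \emph{interval} DG has totally ordered domains, and all its literals are intervals.

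\paragraph{Decision trees.}
A DT is a DG whose graph is a tree. We often describe DTs as procedures. It is then understood that literals are intersected with the current box, that empty branches are dropped, and that nodes with one child are suppressed. A DT with $n$ leaves thus has fewer than $2n$ nodes and tests fewer than $n$ features. Any DT can be made binary by replacing each node with a chain of two-way tests. This preserves the number of leaves, and it can be done so as to preserve intervals.

\begin{example}\label{ex}
Fix $N$ and $m$. Every feature has domain $([N]\times[m])\cup\{\top\}$, where pairs are ordered lexicographically and $\top$ is the largest value. Let
\[
\mu_{N,m}(\x)=\begin{cases}
j&\text{if $\min_ix_i=(p,j)$ for some $p$, and $x_j=\top$,}\\
0&\text{otherwise.}
\end{cases}
\]
In words, the smallest value names a feature, and the classifier checks whether that feature is at its maximum. A DT can go through the pairs $(p,j)$ in increasing order and, for each, test $x_i\le(p,j)$ for $i=1,\dots,m$. At the first success it tests whether $x_j<\top$. This is an interval DT with at most $2Nm^2+1$ leaves.
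\end{example}

\section{Telling Paths Apart}\label{s:probe}

In a DG, any path into a node can be continued by any path out of it. This is what allows explanations to be computed by graph traversal~\cite{hiims}. It also limits what a DG can forget.

\begin{proposition}\label{p:merge}
Suppose that two paths, with boxes $A$ and $A'$, end at the same node $r$ of a DG.
\begin{enumerate}[nosep,label=(\alph*)]
\item The DG predicts the same set of classes on $A$ as on $A'$.
\item Suppose that the DG is weak test-once and $A_i\ne A'_i$, or that it is an interval DG and $A_i\cap A'_i=\emptyset$. Then no node reachable from $r$ (including $r$) with two or more outgoing edges tests feature~$i$.
\end{enumerate}
\end{proposition}

\begin{proof}
By condition (ii), both sets in (a) consist of the classes of the terminals reachable from $r$.

For (b), assume that such a node exists. In the weak test-once case, consider the first node testing $i$ on a path from $r$ to it. This node is reached both with side $A_i$ and with side $A'_i$, a contradiction. In the interval case, the node has edges with intervals $I<I'$, and we may assume $A_i<A'_i$. By (ii), both $I\cap A'_i$ and $I'\cap A_i$ are nonempty. An element of the former is then both smaller and larger than an element of the latter.
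\end{proof}

\begin{definition}[Probe]
A classifier $\kappa$ with classes $\{0,\dots,m\}$ is \emph{probing} if every domain has a distinguished value $\top$, and $\kappa(\x)=j>0$ implies $x_j=\top$. Its two-class version is $\hat\kappa=\min(\kappa,1)$. A box $B$ is a \emph{probe} of feature $j$ if $\top\in B_j$ and, for all $\x\in B$, $\kappa(\x)$ equals $j$ when $x_j=\top$ and equals $0$ otherwise.
\end{definition}

\begin{example}\label{ex:probe}
The classifier $\mu_{N,m}$ is probing. Given $p\in[N]$ and features $e\ne j$, let $B_e=\{(p,j)\}$, and let every other $B_i$ consist of the values above $\{p\}\times[m]$. Then $B$ is a probe of $j$, and its sides are intervals.
\end{example}

\begin{proposition}\label{p:sep}
Let $\kappa$ be probing, and let $B$ be a probe of $j$. Consider two paths of a DG $\G$ whose boxes $A$ and $A'$ both meet $B$, with $\top\in A_j$ and $A_j\cap A'_j=\emptyset$. The paths end at different nodes in each of the following cases:
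\begin{enumerate}[nosep,label=(\arabic*)]
\item $\G$ computes $\kappa$;
\item $\G$ computes $\hat\kappa$ and is weak test-once;
\item $\G$ computes $\hat\kappa$ and is an interval DG, and the sides of $B$ are intervals.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (1), class $j$ occurs on $A\cap B$. It does not occur on $A'$, because $\top\notin A'_j$. So Proposition~\ref{p:merge}(a) applies.

In the other cases, choose $\x\in A\cap B$ and $\x'\in A'\cap B$ with $x_j=\top$, and with $x_i=x'_i$ whenever $A_i\cap A'_i\cap B_i\ne\emptyset$. Then $\hat\kappa(\x)=1$ and $\hat\kappa(\x')=0$. Consider a feature with $x_i\ne x'_i$. In case (2) we have $A_i\ne A'_i$, since $B_i$ meets both. In case (3) we have $A_i\cap A'_i=\emptyset$, since three pairwise intersecting intervals have a common element. If the paths ended at the same node, then by Proposition~\ref{p:merge}(b) the two points would follow the same edges from there on, and would receive the same class.
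\end{proof}

\section{Reducing the Number of Tests}\label{s:up}

Throughout this section, $\T$ is a DT on $m$ features with $n\ge2$ leaves. We may assume that it is binary. Each conversion yields a tree that determines the leaf of $\T$ reached by the input.

\subsection{Few Tests on Arbitrary Features}

\begin{proposition}\label{p:u1}
For every $k\ge1$, $\T$ is equivalent to a read-$k$ DT with at most $(m+1)^{2kn^{1/k}}$ leaves.
\end{proposition}

\begin{proof}
The new tree works in $k$ passes, each of which tests every feature at most once. It maintains a set of candidate leaves of $\T$ that contains the leaf reached by the input $\x$. Pass $s$ reduces the number of candidates from at most $n^{(k-s+1)/k}$ to at most $\theta=n^{(k-s)/k}$. A single candidate is thus left at the end.

At the start of the pass, all candidates are unassigned. While more than $\theta$ are unassigned, select a lowest node with more than $\theta/2$ unassigned candidates in its subtree, and assign these to it. It receives at most $\theta$ of them, since $\T$ is binary and $\theta\ge1$. The set $Z$ of selected nodes has size at most $2n^{1/k}$. No node is selected after one of its ancestors, so each candidate is assigned to its lowest ancestor in $Z$, if it has one.

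Now test the features in turn. For feature $i$, group the values according to which surviving nodes of $Z$ have a box that admits them. On each branch, eliminate the nodes whose box does not. A branch of the whole pass is determined by stating, for each node of $Z$, which feature eliminated it, if any. Hence there are at most $(m+1)^{|Z|}$ branches.

The survivors are the nodes of $Z$ on the path of $\x$. The new candidates are those assigned to the lowest survivor, or the unassigned ones if there is no survivor.
\end{proof}

\subsection{Few Tests on Ordered Features}

For interval trees, $n^{1/k}$ can be replaced by $m^{1/k}$. The new tree simulates $\T$. Whenever it needs a feature, it learns either the exact value or membership in one chosen interval. Weights on the leaves of $\T$ ensure that exact values are rarely learned, and that few features are needed again.

\begin{proposition}\label{p:u2}
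If $\T$ is an interval DT, then for every $k\ge1$ it is equivalent to a read-$k$ interval DT with at most $\exp(32\,k\,m^{1/k}\ln^2n)$ leaves.
\end{proposition}

\begin{proof}
The thresholds of $\T$ cut each domain into at most $n$ intervals, which we treat as single values. Put
\[
h=m^{1/k},\qquad L=2\ln n,\qquad \delta=\frac1{8h},\qquad \eta_s=h^{s-k}\le1\quad(1\le s<k).
\]

\emph{Construction.} Consider a path of the new tree, with box $A$. A leaf $\lambda$ of $\T$, with box $\prod_iI_i(\lambda)$, is \emph{alive} if this box meets $A$. Feature $i$ is \emph{open} for $\lambda$ if $A_i\not\subseteq I_i(\lambda)$. For $s<k$, let $c_s(\lambda)$ count the features that have had their $s$-th test on the path and were open for $\lambda$ just after it. The \emph{$s$-weight} of $\lambda$ is $\exp(\eta_sc_s(\lambda))$. Let $\Phi_s$ be the total $s$-weight of the alive leaves. Initially $\Phi_s=n$.

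If only one leaf is alive, output its class. Otherwise, let $v$ be the lowest common ancestor of the alive leaves, and let $i$ be its feature. Both edges of $v$ meet $A_i$, so $i$ is open for every alive leaf. The new tree tests $i$. Say that this is the $s$-th test of $i$ on the path.
\begin{itemize}[nosep]
\item If $s=k$, create one edge for each value of $A_i$.
\item If $s<k$, call $a\in A_i$ \emph{heavy} if the alive leaves with $a\in I_i(\lambda)$ have total $s$-weight at least $(1-\delta)\Phi_s$. Create one edge for the smallest interval $J$ containing the heavy values, if there are any. Create one edge for each remaining value of $A_i$.
\end{itemize}
Call all edges other than those for $J$ \emph{exact}. After an exact edge, $i$ is open for no alive leaf, and so it is not tested again. Hence the new tree is read-$k$.

\emph{Effect of one test.} Consider an $s$-th test with $s<k$. An exact edge multiplies $\Phi_s$ by at most $1-\delta$, because its value is not heavy and no surviving leaf gains weight.

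Next consider the edge for $J$. Both endpoints of $J$ are heavy. So the alive leaves whose interval $I_i(\lambda)$ contains both endpoints, and hence all of $J$, have $s$-weight at least $(1-2\delta)\Phi_s$. Only the other leaves can gain weight. Thus $\Phi_s$ is multiplied by at most
\[
1+2\delta(e^{\eta_s}-1)\le\exp(4\delta\eta_s).
\]
Tests that are not $s$-th tests do not increase $\Phi_s$.

\emph{Number of exact edges.} Fix a complete path, and let $\lambda$ be the leaf that is alive at its end. Let $q_s$ be the number of $s$-th tests on the path, and let $f_s$ be the number of these that are left by an exact edge. A feature receiving its $(s+1)$-th test is open for $\lambda$, and its set has not changed since its $s$-th test. So $q_{s+1}\le c_s(\lambda)$. Comparing the final $s$-weight of $\lambda$ with the final $\Phi_s$ gives
\begin{equation}\label{e:pot}
\eta_sq_{s+1}+\delta f_s\le\ln n+4\delta\eta_sq_s\qquad(1\le s<k).
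\end{equation}
We claim that $q_s\le Lh^{k+1-s}$. This holds for $s=1$, since $q_1\le m$ and $L\ge1$. If it holds for some $s<k$, then the right side of \eqref{e:pot} is at most $L$. Hence $q_{s+1}\le Lh^{k-s}$, and also $f_s\le8hL$. Finally $f_k=q_k\le hL$. So the path has at most $8khL$ exact edges.

\emph{Size.} The set on each new edge lies within one edge of $v$. For $J$, this holds because $J\subseteq I_i(\lambda')$ for some alive leaf $\lambda'$. Every test therefore kills a leaf, and paths have length less than $n$. A complete path is determined by the depths and values of its exact edges. Hence there are at most $(n^2)^{8khL}=\exp(32kh\ln^2n)$ complete paths.
\end{proof}

\subsection{Many Tests}

\begin{proposition}\label{p:u3}
For every real $q\ge2$, $\T$ is equivalent to a DT with at most $n^{1+\log_q(2m)}$ leaves that tests each feature at most $q\ln n$ times on any path. If $\T$ is an interval DT, so is the new tree.
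\end{proposition}

\begin{proof}
The new tree works in rounds. At the start of a round, restrict $\T$ to the current box, and let $\ell$ be the number of leaves left. If $\ell=1$, stop. Otherwise, let $v$ be a lowest node whose subtree has $\ell_v>(1-1/q)\ell$ leaves. Since $\ell_v>1$, it has two children, with $\ell_1,\ell_2\le(1-1/q)\ell$ leaves.

Test the features one by one for membership in the box of $v$, and end the round at the first failure. The feature of $v$ comes last, and its test also decides between the children of $v$. There are at most $2m$ failing branches, where the factor $2$ allows the complement of an interval to be split into two intervals. Each failing branch retains at most $\ell-\ell_v<\ell/q$ leaves.

A round tests each feature at most once, and multiplies the number of leaves by at most $1-1/q$. So there are at most $1+q\ln(n/2)\le q\ln n$ rounds. Let $c=\log_q(2m)$. By induction on $\ell$, the tree built from this round on has at most $\ell^{1+c}$ leaves, because
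\[
2m(\ell-\ell_v)^{1+c}+\ell_1^{1+c}+\ell_2^{1+c}\le(\ell-\ell_v)\ell^c+\ell_v\ell^c=\ell^{1+c}.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{s:low}

Both lower bounds walk down a given DG and collect many paths that Proposition~\ref{p:sep} tells apart. During a walk, $A$ denotes the box of the current path. Some features are given a \emph{witness} $z_i\in A_i$. A witness never changes, and at every later test of feature $i$ the walk follows the edge containing $z_i$. That edge exists by condition (i).

We also use the following fact. If two points of $A$ differ only in feature $i$ and have different classes, then some continuation of the path tests $i$. In that case the path has not reached a terminal and, in a read-$k$ DG, it has tested $i$ fewer than $k$ times.

\subsection{Ordered Features}

\begin{proposition}\label{p:l1}
Let $k,t\ge1$ and $g\ge2$ be integers, $N=\binom{k+t}{k}$ and $m=(g+2)N$. Every read-$k$ DG computing $\mu_{N,m}$ has at least $g^t/(Nm)$ nodes. The same holds for read-$k$ DGs computing $\hat\mu_{N,m}$ that are weak test-once or interval.
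\end{proposition}

\begin{proof}
For $a,b\ge0$, let $M(a,b)=(g+2)\binom{a+b}{a}-g$. Then $M(a,b)\ge2$, and for $a,b\ge1$,
\begin{equation}\label{e:rec}
M(a,b)=M(a-1,b)+M(a,b-1)+g.
\end{equation}
An \emph{$(a,b)$-position} consists of a path, an interval $W\subseteq[N]$ of size $\binom{a+b}{a}$, a set $C$ of at least $M(a,b)$ features, and witnesses for all other features, such that:
\begin{itemize}[nosep]
\item each $i\in C$ has been tested at least $k-a$ times, and $A_i\supseteq(W\times[m])\cup\{\top\}$;
\item each witness is larger than all values in $W\times[m]$.
\end{itemize}
The empty path, with $W=[N]$ and $C=[m]$, is a $(k,t)$-position. A position is \emph{final} if $b=0$. One position \emph{extends} another if it continues its path and keeps its witnesses. Two positions are \emph{split} by feature $j$ if $j$ has a witness in both, one of these witnesses is $\top$, and the two boxes have disjoint sides for $j$.

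We start with an observation. Suppose that features $e\ne j$ have sets containing $(W\times[m])\cup\{\top\}$, and that all other sets contain a value above $W\times[m]$. Give the other features such values, let $x_j=\top$, and pick $p\in W$. Then $x_e=(p,e)$ yields class $0$, whereas $x_e=(p,j)$ yields a nonzero class. So $e$ must be tested again. In particular, no position has $a=0$.

\emph{Claim: every $(a,b)$-position is extended by $g^b$ final positions that are pairwise split.}

We use induction on $a+b$. The case $b=0$ is trivial and the case $a=0$ is vacuous. For $a,b\ge1$, divide $W$ into a lower interval $W^-$ of size $\binom{a+b-1}{a}$ and an upper interval $W^+$ of size $\binom{a+b-1}{a-1}$. Put $C_0=C$ and $C_1=\emptyset$, and continue the path. At a test of $i\in C_0\cup C_1$, follow the edge containing $\top$.
\begin{itemize}[nosep]
\item If this edge also contains $W^+\times[m]$, move $i$ to $C_1$, or leave it there.
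\item Otherwise, call the node a \emph{fork}, remove $i$ from $C_0\cup C_1$, and set $z_i=\top$.
\end{itemize}
Stop when $|C_1|=M(a-1,b)$ or when $g$ forks have been passed. By \eqref{e:rec}, $|C_0|\ge M(a,b-1)\ge2$ throughout. By the observation, the walk does not reach a terminal. So one of the two stopping conditions is met.

Suppose that $|C_1|=M(a-1,b)$. Give the features of $C_0$ the witness $\top$. Every feature of $C_1$ has had a further test, so $W^+$ and $C_1$ define an $(a-1,b)$-position. The claim follows by induction.

Suppose instead that $g$ forks have been passed. Return to any one of them, and say that it tests $j$. Some value $w\in W^+\times[m]\subseteq A_j$ lies on an edge that does not contain $\top$. Follow that edge, set $z_j=w$, and give the witness $\top$ to the other features that were in $C_1$ at that time. Together with $W^-$ and the set $C_0\setminus\{j\}$ of that time, this is an $(a,b-1)$-position. By induction it is extended by $g^{b-1}$ pairwise split final positions. Final positions obtained from different forks are split by the feature of the earlier fork. This proves the claim.

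We thus have $g^t$ pairwise split final positions. In each, $W$ is a singleton $\{p\}$, and we choose some $e\in C$. At least $g^t/(Nm)$ of the positions have the same pair $(p,e)$. Take two of these, split by $j$. Then $j\ne e$, and the probe of Example~\ref{ex:probe} meets both boxes. By Proposition~\ref{p:sep}, the two paths end at different nodes.
\end{proof}

\subsection{Categorical Features}

For fixed $k$, the previous construction spends about $t^k$ features to force about $2^t$ nodes. Proposition~\ref{p:u2} shows that small interval trees cannot do much better. With categorical features, $O(kt)$ features are enough.

\begin{proposition}\label{p:l2}
Let $k\ge1$, $t\ge2$ and $m=16kt$. There is a read-$(k+1)$ DT on $m$ features, with $O(km^k)$ leaves and domains of size $O(m^k)$, that computes a probing classifier $\kappa$ with the following property. Every read-$k$ DG computing $\kappa$ has at least $2^{t/2}/m^{k-1}$ nodes. The same holds for weak test-once read-$k$ DGs computing $\hat\kappa$.
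\end{proposition}

\begin{proof}
\emph{Triggers.} Give each feature $j$ a list $\Gamma(j)$ of $d=700k$ features other than $j$, with repetitions allowed. A set $X$ of features \emph{blocks} $j$ if at least half of the entries of $\Gamma(j)$ lie in $X$. The lists can be chosen so that
\begin{equation}\label{e:block}
\text{every $X$ with $|X|<2kt$ blocks fewer than $t/10$ features.}
\end{equation}
Indeed, choose all entries independently and uniformly. An entry lies in such an $X$ with probability at most $1/8$. So $X$ blocks a given feature with probability at most $2^d8^{-d/2}=2^{-d/2}$. It blocks all members of a given set of at least $t/10$ features with probability at most $2^{-35kt}$. There are only $4^m=2^{32kt}$ pairs of sets.

\emph{The tree.} A \emph{word} is a sequence of at most $k-1$ distinct features, its \emph{letters}. It is \emph{full} if its length is $k-1$. All features have the same domain, which consists of:
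\begin{itemize}[nosep]
\item two \emph{neutral} values, $\top$ and $\circ$;
\item for each word $u$ that is not full, the value $u$;
\item for each full word $u$, the values $(u,j)$ with $j\in[m]$.
\end{itemize}
The values $u$ and $(u,j)$ are said to \emph{belong} to $u$.

The tree starts at the empty word. At a word $u$, it tests the features that are not letters of $u$, in increasing order, until it finds a feature $e$ whose value belongs to $u$. If there is none, it outputs $0$. If $u$ is not full, it continues at the word $ue$. If $u$ is full, the test of $e$ has one edge for each value $(u,j)$ with $e\in\Gamma(j)$. After that edge, the tree tests feature $j$, and outputs $j$ if $x_j=\top$ and $0$ otherwise. The remaining values belonging to $u$ share one edge, with output $0$.

This tree is read-$(k+1)$, and its classifier $\kappa$ is probing. There are at most $2m^{k-1}$ words, and each contributes at most $2md+m+1$ leaves.

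Let $u$ be full and $e\in\Gamma(j)$, where neither $e$ nor $j$ is a letter of $u$. Define a box $B(u,e,j)$ as follows. The $l$-th letter of $u$ takes as its value the prefix of $u$ of length $l-1$. Feature $e$ takes the value $(u,j)$. Every other feature takes any value that belongs to no prefix of $u$, where $u$ counts as a prefix of itself. This box is a probe of $j$.

\emph{The walk.} Fix a read-$k$ DG as in the statement. Let $V(u)$ consist of the neutral values and the values belonging to proper extensions of $u$. The walk maintains a word $u$, and a partition of the features without a witness into sets $C_0$ and $C_1$, such that:
\begin{itemize}[nosep]
\item each $i\in C_0$ has been tested at least $|u|$ times, and $A_i$ contains $V(u)$ and the values belonging to $u$;
\item each $i\in C_1$ has been tested at least $|u|+1$ times, and $A_i$ contains $V(u)$;
\item the $l$-th letter of $u$ has as its witness the prefix of length $l-1$, and no other witness belongs to a prefix of $u$.
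\end{itemize}
Initially $u$ is empty and $C_0=[m]$. Consider a test of $i\in C_0\cup C_1$. If one edge contains all of $V(u)$, follow it and place $i$ in $C_1$. Otherwise the test is a \emph{fork}, and the walk has two options. It may follow the edge containing $\top$ and set $z_i=\top$. Or it may follow another edge, containing a chosen value $w\in V(u)$, and set $z_i=w$. The walk ends after $t$ forks.

Whenever $u$ is not full and $|C_0|$ has dropped to $t+1$, the walk \emph{advances}. It picks $c\in C_0$ such that no witness belongs to $uc$ or to an extension of $uc$. This is possible because only witnesses set at forks can exclude a choice, and each excludes at most one. The walk sets $z_c=u$ and gives the rest of $C_0$ the witness $\top$. It then replaces $(u,C_0,C_1)$ by $(uc,C_1,\emptyset)$.

All these steps preserve the invariants. At most $(k-1)(t+1)+t$ features ever receive a witness, so $|C_0|>t+1$ after each advance.

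\emph{Completing the word.} At any moment we can extend $u$ to a full word $u^*$, without extending the path. If $u$ is full, let $u^*=u$ and call the features of $C_0$ \emph{live}. Otherwise, choose the next letter $c\in C_0$ as in an advance, and choose any further letters from the rest of $C_0\cup C_1$. Call the remaining features of $C_0\cup C_1$ live. In both cases, the invariants give the following.
\begin{equation}\label{e:live}
\text{If $j$ is not a letter of $u^*$ and $e\in\Gamma(j)$ is live, then $B(u^*,e,j)$ meets $A$.}
\end{equation}
Let $X$ be the set of features that are not live, and call a feature \emph{blocked} if $X$ blocks it. Suppose that $j\in C_0\cup C_1$ is neither blocked nor a letter of $u^*$. Since $\top,\circ\in A_j$, statement \eqref{e:live} shows that $j$ must be tested again.

We claim that $|X|<2kt$ at all times. If $u$ is not full, then $|X|\le(k-1)(t+1)+t\le2kt-t$. If $u$ is full, then $|X|\le2kt-t+|C_1|$. In the latter case the features of $C_1$ have been tested $k$ times, so they are all blocked. Hence $|C_1|<t$ implies $|C_1|<t/10$, by \eqref{e:block}. Now $C_1$ starts empty, it grows by at most one feature per step, and $t/10+1\le t$. So $|C_1|<t$ always holds, and the claim follows.

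Consequently, some live feature is always unblocked, and the walk never reaches a terminal. The choices at the forks therefore produce $2^t$ paths. Fix a completion at the end of each of them.

\emph{Counting.} Let $\Pi$ be a set of these paths with the same last node and the same word $u^*$. Suppose that two paths of $\Pi$ part at a fork testing $j$. Then $j$ is not a letter of $u^*$. If $j$ were unblocked at the end of both paths, some entry $e$ of $\Gamma(j)$ would be live for both. The probe $B(u^*,e,j)$ would then meet both boxes, contrary to Proposition~\ref{p:sep}.

So at each fork in the binary tree of walks we can mark one option, in such a way that the feature of the fork is blocked at the end of every path of $\Pi$ taking that option. (An option taken by no path of $\Pi$ qualifies.) The forks of a path test distinct features. By \eqref{e:block}, a path of $\Pi$ thus takes fewer than $t/10$ marked options. It is determined by which of its $t$ choices are marked. With $H$ the binary entropy function,
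\[
|\Pi|\le\sum_{i<t/10}\binom ti\le2^{H(1/10)t}\le2^{t/2}.
\]
There are at most $m^{k-1}$ full words, and so the DG has at least $2^{t/2}/m^{k-1}$ nodes.
\end{proof}

\subsection{The Resulting Trade-off}

The \emph{read-$k$ size} of a DT is the least number of nodes of an equivalent read-$k$ DG. Let $\rho_k(n)$ be the largest read-$k$ size of a DT with at most $n$ leaves.

\begin{proposition}\label{p:sum}
\leavevmode
\begin{enumerate}[nosep,label=(\alph*)]
\item For fixed $k$, $\;2^{\Omega(n^{1/k})}\le\rho_k(n)\le2^{O(n^{1/k}\log n)}$.
\item For $\ln^2n\le k\le n$, $\;\rho_k(n)=n^{\Theta(\log n/\log k)}$. For any $k=k(n)$, $\rho_k(n)$ is polynomially bounded if and only if $k\ge n^{\Omega(1)}$. Both statements remain true if only interval DTs are considered.
\item Fix $k$ and $c\ge k+2$. Consider DTs with at most $m$ features, at most $m^c$ leaves and at most $m^c$ values per domain. Their largest read-$k$ size lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. For interval DTs, it lies between $2^{\Omega(m^{1/k})}$ and $2^{O(m^{1/k}\log^2m)}$.
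\end{enumerate}
\end{proposition}

\begin{proof}
(a) Use Proposition~\ref{p:u1} with $m<n$, and Proposition~\ref{p:l2} with $t=\Theta(n^{1/k})$.

(b) The upper bound is Proposition~\ref{p:u3} with $q=\sqrt k$. We prove the lower bound $n^{\Omega(\log n/\log(k+1))}$ for all $k\ge1$, which also yields the second statement. Let $t$ be the largest integer with $(k+1)^{6t}\le n$. If $t<8$, the trivial bound $\rho_k(n)\ge n$, given by a tree with $n$ classes, is enough. Otherwise, apply Proposition~\ref{p:l1} with $g=(k+1)^t$. Then $N\le g$, $m\le2g^2$ and $g\ge n^{1/12}$. The tree of Example~\ref{ex} has at most $8g^5+1\le g^6\le n$ leaves. Its read-$k$ size is at least $g^{t-4}\ge n^{t/24}$.

(c) For arbitrary DTs, the lower bound is Proposition~\ref{p:l2}, and the upper bound comes from reading every feature exactly. For interval DTs, the upper bound is Proposition~\ref{p:u2}. The lower bound is Proposition~\ref{p:l1} with $g=2$ and the largest $t$ such that $4\binom{k+t}{k}\le m$. Here $t=\Theta(m^{1/k})$, and the tree has at most $m^3$ leaves.
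\end{proof}

\paragraph{The role of consistency.}
A branching program can compute $\mu_{N,m}$ by reading the features in order, remembering only the least value so far, and then rereading the feature named by that value. It has $O(Nm^2)$ nodes and tests each feature at most twice, but it has inconsistent paths. For this family, it is condition (ii) that raises the number of tests needed for polynomial size from two to polynomially many.

\paragraph{The role of the instance.}
The cost disappears once an instance is fixed. An instance of a DT with $n$ leaves has at most $n$ contrastive explanations~\cite{hiims}. Store them in a trie over the features $1,\dots,m$, where the edge labeled $0$ stands for containing a feature and the edge labeled $1$ for omitting it. Label the ends of the stored sets $0$, and let each missing branch lead to a terminal labeled $1$. The result is a read-once explanation graph, in the sense of~\cite{hiims}, with $O(nm)$ nodes and the same explanations. Retesting is thus needed to represent the tree, although no single prediction needs it to be explained.

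\section{Related Work}\label{s:rel}

The closest earlier work is that of Huang et al.~\cite{hiims}, who define the DGs studied here and note that they need not be read-once, and of Darwiche and Ji~\cite{dj}, who motivate the weak test-once property by numeric features. Knowledge compilation maps have been drawn for boolean languages~\cite{dm} and for multi-valued decision diagrams~\cite{amilhastre}, and interval automata also allow nested tests of a variable~\cite{niveau}. We know of no earlier bounds on the size of consistent graphs as a function of the number of tests.

Read-$k$ branching programs over boolean variables, where inconsistent paths are allowed, have exponential lower bounds~\cite{brs} and a strict hierarchy~\cite{thathachar}. Those arguments apply to nondeterministic programs. They cannot give our bounds, since each class of a DT is a small union of boxes and so has a small nondeterministic read-once program. Jukna et al.~\cite{jrsw} obtain exponential read-once bounds for a function whose two classes both have such programs. Their variables are boolean, and so their function cannot have a small DT.

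With two features, a read-$k$ graph is a communication protocol with at most $2k$ rounds, to which round hierarchies apply~\cite{nw}. Exponential separations obtained in this way need exponentially large domains, since both features could otherwise be read exactly. Trade-offs with exponent $1/k$ are also familiar from multi-pass algorithms~\cite{mp}.

Several of our tools are borrowed. Propositions~\ref{p:u1} and~\ref{p:u3} use tree separators, the latter in the manner of size--depth trade-offs for formulas~\cite{bb}. The reweighting in Proposition~\ref{p:u2} follows an idea used in computational geometry by Welzl~\cite{welzl} and Clarkson~\cite{clarkson}. The binomial recurrence in Proposition~\ref{p:l1} is that of search with a bounded number of failures~\cite{bentley}, also known as the egg-dropping problem. The lists in Proposition~\ref{p:l2} form a standard random sampler.

\section{Conclusions}\label{s:con}

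The paper determines how large a decision graph must be to represent a decision tree with $k$ tests per feature. The size is exponential for every fixed $k$, and stays superpolynomial until $k$ is polynomially large. Ordered features admit a better conversion than categorical ones. In each regime of Table~\ref{tab}, trees match the lower bound for graphs up to polylogarithmic factors in the exponent.

Three questions are left open. The first is whether two classes suffice for the lower bounds when the graph is neither weak test-once nor interval. The second concerns interval trees and fixed $k$: we determine the exponent of $m$, but place the exponent of $n$ only between $1/(3k)$ and $1/k$. The third is the corresponding trade-off when the given classifier is itself a decision graph.

\end{document}
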